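# Cost-Minimizing Plant Sizes through a Tangent Inequality: The Case of Concave Processing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A resource flow must be divided among plants that share one cost function and one range of admissible sizes. Massol and Banal-Estañol (2014) identified a cheapest division when the cost is smooth, concave (the origin included) and zero at zero, and the maximum size is at least twice the minimum. This paper gives a short, self-contained proof of their theorem. We sort the plants of an arbitrary rival configuration and add up one tangent inequality per plant, which settles the number of plants and their sizes together. We then examine the role of the assumptions and recover those authors' reformulation of their portfolio problem.

**Keywords:** OR in natural resources; concave minimization; economies of scale; plant size; single crossing.

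## 1. Introduction

Economies of scale favor a few large plants, but technology imposes both a maximum and a minimum plant size. A planner who builds as many full-sized plants as possible may therefore be left with a remainder too small to process. Massol and Banal-Estañol (2014), hereafter MB, meet this problem in their model of export diversification. Their main theorem (MB, Proposition 2) solves it for a concave cost that vanishes at zero, provided that the maximum size is at least twice the minimum. One builds as few plants as possible and fills all but the last. If the last is too small, it is brought up to the minimum size at the expense of one other plant.

The first contribution of this paper is a simpler proof of that theorem in its full generality. The proof consists of a feasibility check, an observation about signs and one line of inequalities. The only facts it takes from analysis are that a concave function lies below its tangents and has a nonincreasing derivative.

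The second contribution concerns the assumptions. The same proof covers narrower size ranges, for every flow that can be processed at all. We also show what happens in MB's setting if concavity is assumed only over the admissible sizes and not at the origin. The theorem then holds exactly when merging two plants of minimum size does not raise their cost. Neither complement is needed for the main proof.

Section 2 reviews earlier arguments and credits the ideas that we use. Section 3 states the results and compares the proofs. Section 4 returns to MB's portfolio problem, and Section 5 concludes. The proofs are collected in Appendix A.

## 2. Background

Two approaches to this kind of problem are relevant here.

### 2.1 Exchange arguments

MB proceed in four steps. They solve the two-plant problem, show that a minimizer exists for each admissible number of plants, push all sizes but one to the bounds by pairwise exchanges, and merge plants of minimum size. They then minimize over the number of plants, iterate the last two steps, and distinguish four possible shapes of the outcome. Theirs is the only published proof of the theorem that we know.

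Similar extreme-point arguments are used in concave lot sizing (e.g., Mehiri et al., 2026). A closed-form answer depends on the plants being identical, since the allocation problem with different concave costs and capacities is NP-hard (Burke et al., 2008).

### 2.2 Majorization and single crossing

Among vectors with a given length, a given sum and entries in $[L,U]$, one of the form $(U,\dots,U,s,L,\dots,L)$ majorizes all the others (Kemperman, 1973; Marshall et al., 2011, Chapter 5). It therefore minimizes every sum of identical concave costs, by the inequality of Hardy, Littlewood and Pólya and of Karamata (Hardy et al., 1952; Karamata, 1932). This suggests a second route to MB's theorem: pad the vectors with zeros, compare their partial sums, and invoke that inequality. Part of the work then lies in the quoted inequality, which is commonly proved by a chain of transfers or by tangents and summation by parts.

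We borrow the tangent step from the latter proof. In place of partial sums we use a single change of sign. This too is a classical idea: it underlies the cut criterion of Karlin and Novikoff (1963) and Ohlin (1969), as well as Dantzig's (1957) greedy solution of the continuous knapsack problem. We claim no novelty for these devices. Our observation is that MB's configuration has the required sign pattern against every rival, however many plants the rival uses. None of the results cited in this section is invoked in our proofs.

## 3. Model

### 3.1 General setup

We consider one good and drop its index. A plant has a size in $[L,U]$, where $0<L<U$ (MB write $\underline Q_i$ and $\overline Q_i$). A *configuration* for a flow $q>0$ is a list $x=(x_1,\dots,x_m)$ of such sizes with sum $q$. The number $m$ of plants is free, and the cost of the configuration is $\sum_j c(x_j)$.

**Assumption (C):** *The function $c$ is concave on $\{0\}\cup[L,U]$, is differentiable on $[L,U]$, and satisfies $c(0)=0$.*

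Derivatives at $L$ and $U$ are one-sided. Concavity has its usual meaning: for each $x$, the chord slope $(c(v)-c(x))/(v-x)$ is nonincreasing in $v\ne x$. Hence $c'$ is nonincreasing, and

$$c(v)-c(x)\le c'(x)(v-x)\qquad\text{for } x\in[L,U],\ v\in\{0\}\cup[L,U]. \tag{1}$$

MB likewise include the origin in their concavity assumption, as their Step #4 deduces subadditivity from concavity and $c(0)=0$. They also require $c$ to be positive, increasing and twice continuously differentiable, which we do not need.

### 3.2 A cost-minimizing configuration

Let $n=\lceil q/U\rceil$ and $r=q-(n-1)U$, so that $0<r\le U$. The following statement is MB's Proposition 2. It also contains their Proposition 1, which says that $n$ plants suffice.

**Proposition 1:** *Suppose that (C) holds, that $2L\le U$ and that $q\ge L$. Then the list of $n$ sizes*

$$y=\begin{cases}(U,\dots,U,\ r) & \text{if } r\ge L,\\[2pt] (U,\dots,U,\ r+U-L,\ L) & \text{if } r<L,\end{cases} \tag{2}$$

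*is a configuration for $q$, and no configuration for $q$ costs less.*

Call the plant of size $r$ or $r+U-L$ the *residual* plant, and let $p$ be its position. Sort a rival configuration by decreasing size and turn it into $y$, closing any surplus plants. The plants before position $p$ can only grow, and those after it can only shrink. Flow thus moves toward larger plants, where marginal costs are lower.

Table 1 illustrates this for $L=20$, $U=45$ and $q=100$, where $p=2$. In every column, the last two entries have a nonpositive product.

**Table 1. A four-plant rival compared with the configuration (2)**

| Plant $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Rival size $x_j$ | 32 | 26 | 22 | 20 |
| Proposed size $y_j$ | 45 | 35 | 20 | 0 |
| $y_j-x_j$ | $+13$ | $+9$ | $-2$ | $-20$ |
| $c'(x_j)-c'(x_p)$ | $\le0$ | $0$ | $\ge0$ | $\ge0$ |

### 3.3 The role of the assumptions

The condition $2L\le U$ serves only to show that (2) is feasible. To dispense with it, let $k$ be an integer with $kL\le q\le kU$. Start from $k$ plants of size $L$ and enlarge them to $U$ one after another, stopping when the total reaches $q$. Denote the resulting configuration by $y^{(k)}$. It has the form $(U,\dots,U,s,L,\dots,L)$ with $s\in[L,U]$, where either block may be empty.

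**Corollary 1:** *Suppose that (C) holds, with any $0<L<U$. A flow $q>0$ has a configuration if and only if $nL\le q$. In that case $y^{(n)}$ is cost-minimizing.*

In contrast, some link between the cost of a plant and the zero cost of building nothing is indispensable. For $L=1$ and $U=2$, the cost $c(x)=2x-1$ is positive, increasing and concave on $[L,U]$. Yet two plants of size 1 are cheaper than one of size 2. The exact requirement is the inequality used in MB's Step #4.

**Proposition 2:** *Suppose that $2L\le U$ and, instead of (C), only that $c$ is concave and differentiable on $[L,U]$. Then (2) is cost-minimizing for every $q\ge L$ if and only if $c(2L)\le 2c(L)$.*

### 3.4 Differences between the proofs

Table 2 lists what each route to Proposition 1 requires when written out in full.

**Table 2. The ingredients of the three proofs**

| | MB | Majorization | This paper |
|---|---|---|---|
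| Prior existence of a minimizer | yes | no | no |
| Separate step reducing the number of plants | yes | no | no |
| Classification of the final shapes | yes | no | no |
| Comparison of partial sums | no | yes | no |
| Repeated exchanges or summation by parts | yes | yes | no |

## 4. Application to the portfolio problem

For completeness, we check that MB's remaining formal results (their Corollary 1 and Proposition 3) follow.

A total flow $P$ is shared among finitely many goods $i$, each with its own $L_i$, $U_i$ and $c_i$. Let $u$ be a continuous function of the flows $(q_i)$ allocated to the goods. In MB, it is the mean-variance utility of revenues.

**Problem (P0)** chooses $q_{ij}\in\{0\}\cup[L_i,U_i]$ for $1\le j\le\lfloor P/L_i\rfloor$ so as to maximize

$$u\big((q_i)\big)-\sum_{i,j}c_i(q_{ij}),\qquad\text{where } q_i=\sum_j q_{ij}\ \text{ and }\ \sum_i q_i=P.$$

Call a good *wide* if $2L_i\le U_i$. **Problem (P1)** differs from (P0) only for the wide goods. Dropping the index, it replaces the plant-level variables of each such good by its flow $q$, an integer $k\ge1$ and two binary variables $\delta,\varsigma$. With $\rho=q-(k-1)U$, these must satisfy

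$$0\le\rho\le U,\qquad \delta L\le\rho\le L+\delta U,\qquad \varsigma L\le q\le\varsigma P. \tag{3}$$

The cost charged to that good is $\varsigma C$, where

$$C=\begin{cases}(k-1)c(U)+c(\rho) & \text{if }\delta=1,\\[2pt] (k-2)c(U)+c(\rho+U-L)+c(L) & \text{if }\delta=0.\end{cases} \tag{4}$$

**Proposition 3:** *Suppose that every $c_i$ satisfies (C) and that some wide good has $L_i\le P$. Then (P0) and (P1) both have global solutions, and their optimal values are equal.*

## 5. Concluding remarks

Under (C), closing a plant is one more way of shrinking it, and the same tangent bounds the resulting change in cost. This is why the number of plants needs no separate treatment. The proof uses the fact that all plants producing a good share one cost function and one size range, and we make no claim about heterogeneous plants.

## Appendix A – Mathematical Proofs

### Proof of Proposition 1

If $r\ge L$, then $y$ is plainly a configuration. If $r<L$, then $n\ge2$ (otherwise $r=q\ge L$) and $L\le U-L<r+U-L<U$, so $y$ is again a configuration. Let $p$ be the position of its residual plant.

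Take any configuration $x_1\ge\dots\ge x_m$ for $q$. Since $q\le mU$, we have $m\ge n$. Extend $y$ to length $m$ with zeros, which changes neither its sum nor its cost. Then:

- for $j<p$, we have $c'(x_j)\le c'(x_p)$ and $y_j=U\ge x_j$;
- for $j>p$, we have $c'(x_j)\ge c'(x_p)$ and $y_j\le L\le x_j$.

Using in turn the tangent inequality (1), the equality $\sum_j(y_j-x_j)=0$ and these signs, we obtain

$$\sum_{j=1}^m\big(c(y_j)-c(x_j)\big)\ \le\ \sum_{j=1}^m c'(x_j)(y_j-x_j)\ =\ \sum_{j=1}^m\big(c'(x_j)-c'(x_p)\big)(y_j-x_j)\ \le\ 0. \tag{5}$$

*Q.E.D.*

### Proof of Corollary 1

A configuration with $m$ plants has $m\ge n$, so $q\ge mL\ge nL$. Conversely, if $nL\le q$, then $y^{(n)}$ is a configuration. Let $p$ be the position of its entry $s$. After extension with zeros, its entries equal $U$ before position $p$ and are at most $L$ after it. Hence (5) applies unchanged. *Q.E.D.*

### Proof of Proposition 2

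For necessity, take $q=2L$. Then (2) is a single plant of size $2L$, and $(L,L)$ is a rival.

For sufficiency, we use induction on the number $m\ge n$ of plants in a rival $x$. When no zeros are appended, (5) uses concavity on $[L,U]$ only. This settles the case $m=n$. For $m>n$, it shows that $z=y^{(m)}$ costs no more than $x$.

In that case $q\le(m-1)U$. It follows that $z_m=L$, since otherwise all the other entries would equal $U$. Moreover, $w=z_{m-1}$ satisfies $w+L\le U$. Indeed, either $w=L$, or all the earlier entries equal $U$ and $w+L=q-(m-2)U\le U$. By concavity and the hypothesis,

$$c(w+L)-c(w)\le c(2L)-c(L)\le c(L).$$

Merging the last two plants of $z$, in the spirit of MB's Step #4, thus gives a configuration with $m-1$ plants and no greater cost. The induction hypothesis applies to it. *Q.E.D.*

### Proof of Proposition 3

First, every feasible point of (P1) gives a feasible point of (P0) with the same objective value. For each wide good, proceed as follows.

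- If $\varsigma=0$, then $q=0$. Build nothing.
- If $\varsigma=\delta=1$, then $L\le\rho\le U$. Build the $k$ plants $(U,\dots,U,\rho)$.
- If $\varsigma=1$, $\delta=0$ and $k\ge2$, then $0\le\rho\le L$, so $\rho+U-L\in[L,U]$. Build the $k$ plants $(U,\dots,U,\rho+U-L,L)$.
- If $\varsigma=1$, $\delta=0$ and $k=1$, then $q=\rho=L$ and $C=c(L)$. Build one plant of size $L$.

In each case the flow is $q$ and the cost is $\varsigma C$. At most $\lfloor P/L\rfloor$ plants are used, because $q\le P$.

Next, (P0) is feasible: apply Proposition 1 with $q=P$ to a wide good with $L_i\le P$. Its feasible set is compact, and its objective is continuous because $0$ is an isolated point of each $\{0\}\cup[L_i,U_i]$. Hence (P0) has a maximizer.

Keep the flows of this maximizer, together with its plants for the goods that are not wide. For a wide good with $q=0$, set $(k,\delta,\varsigma)=(1,0,0)$. For one with $q>0$, set $k=n$ and $\varsigma=1$, with $\delta=1$ exactly when $r\ge L$. The constraints (3) hold, and for $q>0$ the expression (4) is the cost of (2). By Proposition 1, this point of (P1) has an objective value at least equal to the optimum of (P0). By the first paragraph, no point of (P1) exceeds that optimum. *Q.E.D.*
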